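# Learning to rank on nearly symmetric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Similarity graphs are sometimes directed only because a symmetric similarity has been computed approximately. Ranking algorithms then regularize with the directed Laplacian, which depends on a stationary distribution that small errors can change exponentially. Here we ask whether the guarantees for the underlying undirected graph survive a relative error $\varepsilon$ in the weights. Without teleportation they do not: the stability constant, which is at most linear in the diameter for undirected graphs, can become exponential in it, even when $\varepsilon$ is exponentially small. With teleportation probability $\eta$, however, the undirected diameter bound holds up to a factor $O(1+\varepsilon^2/\eta)$, whatever the size of the graph, and this is optimal up to logarithmic factors. We also determine, up to absolute constants, the worst-case distortion between the directed and undirected regularizers on unweighted graphs with $N$ edges. After adding a ridge term $\varepsilon^2$, it is $\min\{\varepsilon^{-2},\ln^2(2+\varepsilon N)\}$.

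**Keywords** Graphs · Ranking · Directed Laplacian · Graph regularization · Markov chain perturbation

## 1 Introduction

A data graph can be directed for two different reasons. In hyperlink or citation data, direction carries information. In other applications it is an artifact: the similarity of interest is symmetric, but the procedure that computes it is not. An example is the protein graph in the ranking experiments of Agarwal (2010), whose asymmetry comes from an approximation in a sequence alignment tool.

Algorithms are available for both undirected and directed graphs. Chung (2005) defined a Laplacian for directed graphs, Zhou et al. (2005) used it with a teleporting random walk for classification, and Agarwal (2010) used it for ranking. Agarwal's stability and generalization bounds depend on the graph through the largest diagonal entry of the Laplacian pseudo-inverse. Extending an argument of Herbster et al. (2005), she bounded this entry in terms of the diameter, but only for undirected graphs.

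In this paper, we ask whether the directed theory reduces to the undirected one when direction is only a small error. Suppose every weight is perturbed by a factor of at most $1+\varepsilon$. We show that the diameter bound can then fail exponentially, and that teleporting with probability $\varepsilon^2$ restores it up to an absolute constant. Up to logarithmic factors, no smaller probability does so. We also compare the two regularizers on all functions and find the exact order of the worst-case distortion.

The closest earlier results concern perturbations of Markov chains. O'Cinneide (1993) showed that on $n$ vertices, such errors change each stationary probability by a factor of at most $(1+\varepsilon)^n$; Thiede et al. (2015) gave sharp entrywise refinements. O'Cinneide's theorem transfers the diameter bound with a loss of $(1+\varepsilon)^{O(n)}$, which is bounded only for $\varepsilon=O(1/n)$. Teleportation is known to stabilize the stationary distribution (Ng et al. 2001; Gaitonde and Mossel 2025). Our approach differs from these in that it never requires the two stationary distributions to be close, and our tolerance for $\varepsilon$ does not depend on $n$.

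For a $d$-regular graph with spectral gap $\mu$, Olesker-Taylor et al. (2024) showed that any symmetric weighting in which adjacent edges differ by a factor of at most $1+\mu/32$ has gap at least $10^{-8}d^{-16/\mu}$. Our comparison gives a gap of order $\mu/\ln^2 n$ or more. This is weaker on bounded-degree expanders, but it is linear in $\mu$, tolerates errors of order $\sqrt\mu$, allows non-reversible walks, and extends to all eigenvalues.

Section 2 sets up the problem. We compare the regularizers in Sect. 3, treat stability and generalization in Sect. 4, and close in Sect. 5. Proofs are in the appendices.

## 2 Problem formulation

Let $G$ be a connected undirected graph on $\{1,\dots,n\}$, $n\ge2$, with weight matrix $\mathbf W$ and degrees $d_i=\sum_jW_{ij}$. We write $d$ and $d_{\min}$ for the largest and smallest degrees, $\mathrm{vol}=\sum_id_i$, $w_{\min}$ for the smallest positive weight, and $\rho$ for the unweighted diameter. The normalized Laplacian $\mathbf L_G$ gives the regularizer

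$$\mathcal S_G(f)=f^T\mathbf L_Gf=\sum_{\{i,j\}}W_{ij}\Big(\frac{f_i}{\sqrt{d_i}}-\frac{f_j}{\sqrt{d_j}}\Big)^2,$$

where $\{i,j\}$ ranges over unordered pairs of distinct vertices.

Let $0<\varepsilon\le1/2$. An *$\varepsilon$-asymmetric version* of $G$ is a directed graph whose weights satisfy

$$W_{ij}\le W'_{ij}\le(1+\varepsilon)W_{ij}\qquad\text{for all }i,j.$$

Every strongly connected graph with $W'_{ij}\le(1+\varepsilon)W'_{ji}$ for all $i,j$ has this form, with $W_{ij}=\min\{W'_{ij},W'_{ji}\}$.

*Example 1* (Approximate Alignment Scores) The protein graph of Agarwal (2010) has weights $e^{-\mathbf E_{ij}/100}$, where $\mathbf E_{ij}$ is an approximate E-value. If $|\mathbf E_{ij}-\mathbf E_{ji}|\le\Delta\le 40$ for all pairs, one can take $\varepsilon=e^{\Delta/100}-1$.

Let $d'_i=\sum_jW'_{ij}$. For $0\le\eta\le1$, the teleporting walk has transition probabilities

$$P^{(\eta)}_{ij}=(1-\eta)\frac{W'_{ij}}{d'_i}+\frac{\eta}{n-1}\mathbf I_{\{i\ne j\}}.$$

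It is irreducible and so has a positive stationary distribution $\pi$. Its directed Laplacian (Chung 2005) is the symmetric matrix $\mathbf L_\eta$ with

$$\mathcal S_\eta(f)=f^T\mathbf L_\eta f=\frac12\sum_{i,j}\pi_iP^{(\eta)}_{ij}\Big(\frac{f_i}{\sqrt{\pi_i}}-\frac{f_j}{\sqrt{\pi_j}}\Big)^2. \tag{1}$$

The null space of $\mathbf L_\eta$ is spanned by $\sqrt\pi$.

Consider now ranking with real-valued labels. A sample $R$ of $m$ labeled vertices is drawn independently from a distribution $\mathcal D$, with labels in $[0,M]$ that are almost surely distinct. Given a Laplacian $\mathbf L$ with pseudo-inverse $\mathbf L^+$, the graph ranking algorithm returns the function $f_R$ in the column space of $\mathbf L^+$ that minimizes the empirical hinge ranking error plus $\lambda f^T\mathbf Lf$. If $\kappa\ge\max_iL^+_{ii}$ and $\gamma>0$, then with probability at least $1-\delta$,

$$\mathrm{er}_{\mathcal D}(f_R)<\widehat{\mathrm{er}}^{\gamma}_R(f_R)+\frac{32\kappa}{\gamma\lambda m}+\Big(\frac{16\kappa}{\gamma\lambda}+M\Big)\sqrt{\frac{2\ln(1/\delta)}{m}}, \tag{2}$$

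where $\mathrm{er}_{\mathcal D}$ is the expected ranking error and $\widehat{\mathrm{er}}^\gamma_R$ is the empirical error under the $\gamma$ ranking loss (Agarwal 2010, Theorem 2, based on Agarwal and Niyogi 2009). For $\mathbf L=\mathbf L_G$, one can take $\kappa=\rho d/w_{\min}$ (Agarwal 2010, Theorem 3).

Throughout, $\theta=\varepsilon+\sqrt{2\eta}$, norms are Euclidean, and $\preceq$ is the positive semi-definite order. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Regularization on nearly symmetric graphs

The regularizer $\mathcal S_G$ measures the variation of $f_i/\sqrt{d_i}$, whereas $\mathcal S_\eta$ measures that of $f_i/\sqrt{\pi_i}$. The difficulty is that $\pi_i/d_i$ can vary exponentially over the graph, and can change by a constant factor across an edge however small $\varepsilon$ is. Our main tool avoids estimating $\pi$. It shows that $\mathcal S_\eta$ controls the part of $\mathcal S_G$ coming from the largest values of $f_i^2/d_i$.

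**Lemma 1** (Energy Near the Maximum) *Let $f\ge0$ and $u_i=f_i^2/d_i$. Let $\beta>0$ and $A\ge2$ satisfy $\max_iu_i\le e^A\beta$. Then for every $\varepsilon$-asymmetric version of $G$,*

$$\sum_{\{i,j\}:\,\max(u_i,u_j)\ge e\beta}W_{ij}\big(\sqrt{u_i}-\sqrt{u_j}\big)^2\le C\Big(A^2\mathcal S_\eta(f)+(\varepsilon^2+\eta A)\|f\|^2\Big).$$

The proof is in Appendix A. A separate argument for the remaining pairs, in Appendix B, gives the following.

**Theorem 1** (Comparison of Regularizers) *Let $\sigma\ge0$ and*

$$\Lambda=3+\ln\min\Big\{\frac{\mathrm{vol}}{d_{\min}},\ 1+\frac{\theta^2\,\mathrm{vol}}{w_{\min}\sqrt{\theta^2+\sigma}}\Big\}.$$

*Then for every $\varepsilon$-asymmetric version of $G$,*

$$\mathbf L_\eta\preceq4\mathbf L_G+8\theta^2\mathbf I_n,\qquad \mathbf L_G\preceq C\Big(\Lambda^2\mathbf L_\eta+(\varepsilon^2+\eta\Lambda+\sigma)\mathbf I_n\Big).$$

Note that $\Lambda=O(\ln n)$ whenever $d/d_{\min}$ is polynomial in $n$, even if some weights are very small. Let $\mu_k$ denote the $k$th smallest eigenvalue. Taking $\eta=\sigma=0$ and applying the min–max principle, we obtain:

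**Corollary 1** (Comparison of Spectra) *For all $1\le k\le n$,*

$$\frac{c\,\mu_k(\mathbf L_G)-\varepsilon^2}{\Lambda^2}\le\mu_k(\mathbf L_0)\le4\mu_k(\mathbf L_G)+8\varepsilon^2.$$

Both the additive term $\varepsilon^2$ and the squared logarithm in Theorem 1 are needed. To make this precise, we add a ridge term, as in the regularized Laplacian kernel of Smola and Kondor (2003). Let $K(N,\varepsilon,\sigma)$ be the smallest $K$ such that

$$K^{-1}(\mathbf L_G+\sigma\mathbf I_n)\preceq\mathbf L_0+\sigma\mathbf I_n\preceq K(\mathbf L_G+\sigma\mathbf I_n)$$

for all connected unweighted graphs $G$ with at most $N$ edges and all their $\varepsilon$-asymmetric versions.

**Theorem 2** (Worst-Case Distortion) *For all $N\ge2$, $0<\varepsilon\le1/2$ and $\sigma>0$, the quantity $K(N,\varepsilon,\sigma)$ lies within absolute constant factors of*

$$1+\frac{\varepsilon^2}{\sigma}+\min\Big\{\frac1\sigma,\ \ln^2\Big(2+\frac{\varepsilon^2N}{\sqrt{\varepsilon^2+\sigma}}\Big)\Big\}.$$

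The proof is in Appendix C.

## 4 Stability and generalization properties

The bound (2) involves only diagonal entries of the kernel. These are governed by the largest values of a function, so we can apply Lemma 1 with $A=2$ and lose no logarithm.

**Theorem 3** (Diameter Bound for Nearly Symmetric Graphs) *For every $\varepsilon$-asymmetric version of $G$, every $0<\eta\le1$, and all $i$,*

$$(\mathbf L_\eta^+)_{ii}\le C\Big(1+\frac{\varepsilon^2}{\eta}\Big)\frac{\rho d}{w_{\min}}.$$

The proof is in Appendix D. Teleportation alone gives $(\mathbf L^+_\eta)_{ii}\le2/\eta$, by (11) below, but that bound ignores the graph and diverges as $\eta\to0$. Theorem 3 gives a guarantee that is uniform over $\eta\ge\varepsilon^2$:

**Corollary 2** (Generalization Bound for Ranking on Nearly Symmetric Graphs) *If $\eta\ge\varepsilon^2$, the ranking function learned from any $\varepsilon$-asymmetric version of $G$ satisfies (2) with $\kappa=C\rho d/w_{\min}$.*

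The term $\varepsilon^2/\eta$ cannot be avoided, as we show in Appendix E.

**Theorem 4** (Necessity of Teleportation) *Let $0<\varepsilon\le1/2$ and let $r\ge\log_2(1/\varepsilon)$ be an integer. There is a connected unweighted graph with $d\le4$ and $\rho\le Cr$, and an $\varepsilon$-asymmetric version of it, such that for all $0\le\eta\le1$,*

$$\max_i(\mathbf L_\eta^+)_{ii}\ge\frac{c\,\varepsilon^2}{r^3\big(\eta+(2/3)^r\big)}.$$

There are two cases to note. First, take $\eta=0$, $r\ge7$ and $\varepsilon=(2/3)^{r/4}$. The undirected kernel has diagonal entries $O(r)$, while the directed kernel has one of size at least $c(3/2)^{r/2}/r^3$. Thus an exponentially small asymmetry can cause an exponentially large loss. Second, take $0<\eta\le\varepsilon^2$ and $r=\lceil\log_{3/2}(1/\eta)\rceil$. Then Theorem 3 is attained up to a factor $O(\ln^4(1/\eta))$.

A ridge term can be used in place of teleportation, and in that case the comparison is two-sided on every graph. Define

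$$\kappa_\sigma(\mathbf L)=\max_i\frac{\big((\mathbf L+\sigma\mathbf I_n)^{-1}\big)_{ii}}{d_i}.$$

**Theorem 5** (Stability with a Ridge Term) *For every $\varepsilon$-asymmetric version of $G$, every $0\le\eta\le1$, and every $\sigma\ge\theta^2$,*

$$\tfrac19\,\kappa_\sigma(\mathbf L_G)\le\kappa_\sigma(\mathbf L_\eta)\le C\kappa_\sigma(\mathbf L_G).$$

This is also proved in Appendix D.

## 5 Conclusion

We have studied graph ranking when the direction of the data graph comes from a relative error $\varepsilon$. The relevant scale turns out to be $\varepsilon^2$. A teleportation probability or ridge term of this size recovers the undirected bound on the stability constant, and with such a ridge the regularizer as a whole is preserved up to a squared logarithm.

Some questions remain. First, Theorems 3 and 4 differ by logarithmic factors when $\eta<\varepsilon^2$. Second, our lower bounds use coordinated errors, and independent errors may require less teleportation. Finally, our results concern regularizers and error bounds. They do not say that the two algorithms return the same ordering, and we have not measured $\varepsilon$ on real alignment data.

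## Appendix A: Proof of Lemma 1

The proof tests the stationarity equation against a truncated logarithm, in the spirit of the energy estimates of Moser (1961). It passes through the quadratic form of the matrix $(\sqrt{P_{ij}P_{ji}})$, familiar from Szegedy (2004).

**Preliminaries.** Write $P=P^{(\eta)}$ and $Q_{ij}=W_{ij}/d_i$. Since $W'_{ij}/d'_i$ is within a factor $1+\varepsilon$ of $Q_{ij}$,

$$|P_{ij}-Q_{ij}|\le\varepsilon Q_{ij}+B_{ij},\qquad\sum_jB_{ij}=2\eta, \tag{3}$$

where $B_{ij}=\eta\big(Q_{ij}+\mathbf I_{\{i\ne j\}}/(n-1)\big)$. Thus $P_{ij}$ is within $B_{ij}$ of the interval $[(1-\varepsilon)Q_{ij},(1+\varepsilon)Q_{ij}]$. Hence $|\sqrt{P_{ij}}-\sqrt{Q_{ij}}|\le\varepsilon\sqrt{Q_{ij}}+\sqrt{B_{ij}}$, and so $\sum_j(\sqrt{P_{ij}}-\sqrt{Q_{ij}})^2\le\theta^2$.

Given $f$, put $g_i=f_i/\sqrt{\pi_i}$, and name the ends of each pair $\{i,j\}$ so that $g_i\ge g_j$. Define the following vectors indexed by pairs:

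$$a=\sqrt{\pi_iP_{ij}},\qquad b=\sqrt{\pi_jP_{ji}},\qquad z=(a+b)(g_i-g_j),$$

$$\nabla_Pf=f_i\sqrt{P_{ij}}-f_j\sqrt{P_{ji}}=ag_i-bg_j,\qquad\nabla_Qf=f_i\sqrt{Q_{ij}}-f_j\sqrt{Q_{ji}}.$$

The definition of $\mathcal S_G$, the row bound above, and (1) give respectively

$$\|\nabla_Qf\|^2=\mathcal S_G(f),\qquad\|\nabla_Pf-\nabla_Qf\|\le\sqrt2\,\theta\|f\|,\qquad\|z\|^2\le4\mathcal S_\eta(f). \tag{4}$$

Expanding the squares, we have $\mathcal S_\eta(f)=\|f\|^2-\sum_{i,j}\pi_iP_{ij}g_ig_j$ and $\|\nabla_Pf\|^2=\|f\|^2-\sum_{i,j}\sqrt{P_{ij}P_{ji}}f_if_j$. Therefore

$$\|\nabla_Pf\|^2=\mathcal S_\eta(f)+\sum_{\{i,j\}}(a-b)^2g_ig_j. \tag{5}$$

Finally, both Laplacians are positive semi-definite with nonpositive off-diagonal entries. For either regularizer $\mathcal S$, the positive and negative parts of $f$ therefore satisfy

$$\mathcal S(f_+)+\mathcal S(f_-)\le\mathcal S(f)\le2\mathcal S(f_+)+2\mathcal S(f_-). \tag{6}$$

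*Proof of Lemma 1* By scaling, assume $\|f\|=1$. Let $p^2=\mathcal S_\eta(f)$ and $\psi_i=\ln\max\{1,u_i/\beta\}\in[0,A]$. For a pair $\{i,j\}$, write $\Delta u=|u_i-u_j|$ and $\Delta\psi=|\psi_i-\psi_j|$. We have

$$\min(u_i,u_j)\,\Delta\psi\le\Delta u, \tag{7}$$

$$\min\{1,\max(\psi_i,\psi_j)\}\,(\sqrt{u_i}-\sqrt{u_j})^2\le\Delta u\,\Delta\psi. \tag{8}$$

Here (7) follows from $\ln x\le x-1$. For (8), if the smaller value of $\psi$ is zero, use $(\sqrt{u_i}-\sqrt{u_j})^2\le\Delta u$. Otherwise use $\Delta\psi\ge\Delta u/\max(u_i,u_j)$ together with $(\sqrt{u_i}-\sqrt{u_j})^2\le(\Delta u)^2/\max(u_i,u_j)$.

By (8), the sum in the lemma is at most

$$J=\sum_{\{i,j\}}W_{ij}\,\Delta u\,\Delta\psi=\sum_{i,j}f_i^2Q_{ij}(\psi_i-\psi_j).$$

We compare this with $J'=\sum_{i,j}f_i^2P_{ij}(\psi_i-\psi_j)$. Note that $u_i+u_j=\Delta u+2\min(u_i,u_j)$ and $\sum_{\{i,j\}}W_{ij}\min(u_i,u_j)\le1/2$. Using (7), and Cauchy–Schwarz for the first inequality,

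$$\sum_{\{i,j\}}W_{ij}(u_i+u_j)\Delta\psi\le J+\sqrt{2J},\qquad\sum_{\{i,j\}}W_{ij}(u_i+u_j)(\Delta\psi)^2\le(A+2)J\le A^2J. \tag{9}$$

By (3) and (9), $J-J'\le\varepsilon(J+\sqrt{2J})+2\eta A$. Since $\varepsilon\le1/2$,

$$J\le2J'+3\varepsilon\sqrt J+4\eta A. \tag{10}$$

It remains to bound $J'$. Stationarity gives $\sum_{i,j}\pi_iP_{ij}g_i^2\psi_i=\sum_{i,j}\pi_iP_{ij}g_j^2\psi_j$, and so

$$J'=\sum_{i,j}\pi_iP_{ij}(g_j^2-g_i^2)\psi_j=\sum_{\{i,j\}}(g_i^2-g_j^2)\Big[(b^2-a^2)\psi_i+a^2(\psi_i-\psi_j)\Big].$$

For each pair,

$$(g_i^2-g_j^2)(b^2-a^2)=z(z-2\nabla_Pf),\qquad0\le a^2(g_i^2-g_j^2)\le2z\,ag_i.$$

By Cauchy–Schwarz,

$$J'\le A\|z\|^2+2\|z\|\big(\|\psi_i\nabla_Pf\|+\|ag_i\Delta\psi\|\big).$$

Now (8) gives $\|\psi_i\nabla_Qf\|^2\le A^2J$, so by (4), $\|\psi_i\nabla_Pf\|\le A(\sqrt J+\sqrt2\,\theta)$. By (3) and (9),

$$\|ag_i\Delta\psi\|^2\le\sum_{i,j}f_i^2P_{ij}(\psi_i-\psi_j)^2\le A^2\big(\tfrac32J+\theta^2\big).$$

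Since $\|z\|\le2p$, we obtain $J'\le4Ap^2+10Ap(\sqrt J+\theta)$. Substituting in (10),

$$J\le(20Ap+3\varepsilon)\sqrt J+8Ap^2+20Ap\theta+4\eta A.$$

An inequality $J\le x\sqrt J+y$ implies $J\le x^2+2y$. Also $2Ap\theta\le A^2p^2+2\varepsilon^2+4\eta$. Hence $J\le C(A^2p^2+\varepsilon^2+\eta A)$. □

## Appendix B: Proof of Theorem 1

We keep the notation of Appendix A. For $f\ge0$, (5) and (4) give

$$\mathcal S_\eta(f)\le\|\nabla_Pf\|^2\le2\mathcal S_G(f)+4\theta^2\|f\|^2.$$

The first assertion follows by (6).

For the second assertion, (6) lets us assume $f\ge0$ and $\|f\|=1$. Put $q^2=\mathcal S_G(f)$, $p^2=\mathcal S_\eta(f)$ and $\omega=\sqrt{\theta^2+\sigma}$. If $q\le12\omega$, there is nothing to prove. Otherwise let

$$\beta=\frac{q^2}{144\,\theta^2\,\mathrm{vol}}>\frac1{\mathrm{vol}}.$$

We first check that Lemma 1 applies with $A=\Lambda$. Since $\sum_id_iu_i=1$, we have $\max_iu_i\le1/d_{\min}$ and $\min_iu_i\le1/\mathrm{vol}$. By Cauchy–Schwarz, $\sum_{\{i,j\}}W_{ij}\Delta u\le\sqrt2\,q$. Summing along a simple path from a minimizer of $u$ to a maximizer gives $\max_iu_i\le1/\mathrm{vol}+\sqrt2\,q/w_{\min}$. Therefore

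$$\frac{\max_iu_i}{\beta}\le\min\Big\{\frac{\mathrm{vol}}{d_{\min}},\ 1+\frac{17\,\theta^2\,\mathrm{vol}}{\omega\,w_{\min}}\Big\}\le e^\Lambda.$$

Let $Y$ be the sum bounded by Lemma 1. Call the remaining pairs, on which $u_i,u_j<e\beta$, *low*.

Apply (5) and (4) to the vector $(\sqrt{d_i})_i$, whose $\nabla_Q$ is zero. This gives

$$\sum_{\{i,j\}}(a-b)^2\sqrt{\frac{d_id_j}{\pi_i\pi_j}}\le2\theta^2\,\mathrm{vol}.$$

On a low pair, $g_j^2\le g_ig_j\le e\beta\sqrt{d_id_j/(\pi_i\pi_j)}$. Hence

$$\sum_{\text{low}}(a-b)^2g_j^2\le2e\beta\theta^2\,\mathrm{vol}\le q^2/16.$$

Since $\nabla_Pf=(a-b)g_j+a(g_i-g_j)$, the restriction of $\nabla_Pf$ to low pairs has norm at most $q/4+\|z\|$. By (4),

$$q=\|\nabla_Qf\|\le\sqrt Y+\sqrt2\,\theta+q/4+2p.$$

As $\sqrt2\,\theta\le q/4$, we get $q\le2\sqrt Y+4p$, and Lemma 1 completes the proof. □

## Appendix C: Proof of Theorem 2

Both of our main constructions choose the stationary distribution first and the weights afterwards. A *circulation* on $G$ is an antisymmetric function $\phi$ on directed edges with $\sum_j\phi_{ij}=0$ for all $i$.

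**Lemma 2** (Prescribing the Stationary Distribution) *Let $G$ be connected and unweighted, $h$ a positive function on its vertices, and $\phi$ a circulation such that on every edge,*

$$|h_i-h_j-\phi_{ij}|\le\varepsilon\min(h_i,h_j).$$

*Then $G$ has an $\varepsilon$-asymmetric version for which $P^{(0)}$ has stationary distribution $\pi_i\propto h_id'_i$, and in which $W'_{ij}=W'_{ji}=1$ on every edge with $\phi_{ij}=h_i-h_j$.*

*Proof* On each directed edge, set $W'_{ij}=1+(\phi_{ij}-h_i+h_j)_+/h_i\in[1,1+\varepsilon]$. Then $h_iW'_{ij}-h_jW'_{ji}=\phi_{ij}$. Summing over $j$ gives the stationarity equation. □

*Proof of Theorem 2* Let $\omega=\sqrt{\varepsilon^2+\sigma}$ and $Z=\varepsilon^2N/\omega$.

**Upper bound.** In Theorem 1 we have $\theta=\varepsilon$ and $\Lambda\le C\ln(2+Z)$. Its first assertion gives $\mathbf L_0+\sigma\mathbf I_n\preceq(4+8\varepsilon^2/\sigma)(\mathbf L_G+\sigma\mathbf I_n)$. In the other direction, its second assertion gives the factor $C(\Lambda^2+\varepsilon^2/\sigma)$, while $\mathbf L_G\preceq2\mathbf I_n$ gives the factor $1+2/\sigma$. We take the smaller of the two.

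**The first two terms.** Clearly $K\ge1$. Take the path on vertices $1,2,3$, with $W'_{23}=1+\varepsilon$ and the other edge weights equal to 1. The vector $f=(1,\sqrt{2+\varepsilon},\sqrt{1+\varepsilon})$ has $\mathcal S_0(f)=0$, $\|f\|^2\le5$, and $\mathcal S_G(f)\ge(\sqrt{1+\varepsilon/2}-1)^2\ge\varepsilon^2/25$. Hence $K\ge\varepsilon^2/(125\sigma)$.

**The third term.** Our test function is the square root of a harmonic function times a slowly varying cutoff, as in the theory of optimal Hardy inequalities (Devyver et al. 2014; Keller et al. 2018).

Let $r$ be the largest positive multiple of 4 not exceeding $\min\{1/(2\sqrt\sigma),\frac14\log_2Z\}$. If there is none, the third term is bounded by a constant. Otherwise it suffices to prove $K\ge cr^2$. Put $\ell=\max\{2,\lfloor1/(r\omega)\rfloor\}$, so that

$$r\ell\le1/\sqrt\sigma,\qquad\ell\le1/\varepsilon,\qquad1/\ell\le2r\omega.$$

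Take a complete binary tree of depth $r$, subdivide each edge into $\ell$ edges, and merge the leaves into one vertex, the sink. Join the sink to the root by $k=\lceil2^{r+1}/(\varepsilon\ell)\rceil$ internally disjoint return paths, each of length $r\lceil2/\varepsilon\rceil$. The number of edges is at most

$$2^{r+1}\ell+\frac{12r2^r}{\varepsilon^2\ell}\le\frac{25r^22^r\omega}{\varepsilon^2}\le\frac{16^r\omega}{\varepsilon^2}\le N.$$

Set $h=2^{r-t}$ at the original tree vertices of depth $t$, interpolate linearly along the subdivided edges, and let $\phi_{ij}=h_i-h_j$ on the tree. This is a flow of value $2^r/\ell$ from the root to the sink. Send it back equally along the return paths, so that each carries at most $\varepsilon/2$. Along these paths let $h$ grow geometrically from $1$ to $2^r$; the ratio per step is at most $2^{\varepsilon/2}\le1+\varepsilon/2$. Lemma 2 applies and leaves the tree weights equal to 1.

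Let $\chi_i=\min\{x,r\ell-x\}/(r\ell)$ for a vertex $i$ at depth $x$ in the subdivided tree, and $\chi_i=0$ on the return paths. Put $f_i=\sqrt{h_id_i}\,\chi_i$. Since $d'_i=d_i$ on the support of $f$, summing over tree edges gives

$$\mathcal S_0(f)=\sum\frac{h_i+h_j}{2}(\chi_i-\chi_j)^2,\qquad\mathcal S_G(f)=\sum\big(\sqrt{h_i}\chi_i-\sqrt{h_j}\chi_j\big)^2.$$

The tree has $r\ell$ layers of edges. A layer between original depths $t$ and $t+1$ has $2^{t+1}$ edges, on each of which $h\le2^{r-t}$ and $h$ drops by $2^{r-t-1}/\ell$. Consequently

$$\mathcal S_0(f)+\sigma\|f\|^2\le\frac{2^{r+1}}{r\ell}+\sigma r\ell\,2^r\le\frac{3\cdot2^r}{r\ell}.$$

Now consider the $r\ell/4$ layers between depths $r\ell/2$ and $3r\ell/4$. There both $h$ and $\chi$ decrease with depth, and $\chi\ge1/4$. Each edge therefore contributes at least $(\sqrt{h_i}-\sqrt{h_j})^2/16\ge2^{r-t}/(256\ell^2)$ to $\mathcal S_G(f)$. Thus $\mathcal S_G(f)\ge r2^r/(512\ell)$, and $K\ge r^2/1536$. □

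## Appendix D: Proofs of Theorems 3 and 5

**Lemma 3** (Transferring a Peak) *Suppose $f$ has a positive entry, and let $U=\max_j(f_+)_j^2/d_j$. There is $\bar f$ with $0\le\bar f\le f_+$ such that*

$$\max_j\bar f_j^2/d_j\ge U/7,\qquad\mathcal S_G(\bar f)\le C\big(\mathcal S_\eta(f)+\theta^2\|f\|^2\big).$$

*Proof* Let $u_j=(f_+)_j^2/d_j$ and $\bar f_j=\sqrt{d_j}\,(\sqrt{u_j}-\sqrt{U/e})_+$. The first inequality holds because $(1-e^{-1/2})^2>1/7$. A pair contributes to $\mathcal S_G(\bar f)$ only if $\max(u_i,u_j)>U/e$, and then contributes at most $W_{ij}(\sqrt{u_i}-\sqrt{u_j})^2$. Apply Lemma 1 to $f_+$ with $\beta=U/e^2$ and $A=2$, and use (6). □

*Proof of Theorem 3* If $f\perp\sqrt\pi$, then $g_j=f_j/\sqrt{\pi_j}$ has mean zero under $\pi$. Keeping only the teleporting transitions in (1),

$$\mathcal S_\eta(f)\ge\frac{\eta}{2n}\sum_k\sum_j\pi_j(g_j-g_k)^2\ge\frac\eta2\|f\|^2. \tag{11}$$

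Let $f$ be the $i$th column of $\mathbf L_\eta^+$ and $\kappa=(\mathbf L^+_\eta)_{ii}$, which we may assume is positive. Then $f\perp\sqrt\pi$ and $f_i=\mathcal S_\eta(f)=\kappa$. By (11), the function $\bar f$ of Lemma 3 satisfies

$$\mathcal S_G(\bar f)\le C(1+\varepsilon^2/\eta)\,\kappa.$$

Since $f\perp\sqrt\pi$, some entry of $f$ is negative, and $\bar f$ vanishes there. We can now use the path argument of Herbster et al. (2005) and Agarwal (2010). Cauchy–Schwarz along a shortest path from any vertex $j$ to a zero of $\bar f$ gives $\bar f_j^2/d_j\le\rho\,\mathcal S_G(\bar f)/w_{\min}$. Hence

$$\frac{\kappa^2}{d}\le U\le\frac{7\rho}{w_{\min}}\,\mathcal S_G(\bar f)\le\frac{C\rho}{w_{\min}}\Big(1+\frac{\varepsilon^2}{\eta}\Big)\kappa.\qquad\square$$

*Proof of Theorem 5* Theorem 1 gives $\mathbf L_\eta+\sigma\mathbf I_n\preceq9(\mathbf L_G+\sigma\mathbf I_n)$, which implies the lower bound. For the upper bound, use

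$$\kappa_\sigma(\mathbf L)=\max_i\max_{f\ne0}\frac{f_i^2/d_i}{f^T(\mathbf L+\sigma\mathbf I_n)f}.$$

Choose $i$ and $f$ attaining the maximum for $\mathbf L_\eta$, with $f_i>0$. Since $\sigma\ge\theta^2$, Lemma 3 gives $\mathcal S_G(\bar f)+\sigma\|\bar f\|^2\le C(\mathcal S_\eta(f)+\sigma\|f\|^2)$ and $\max_j\bar f_j^2/d_j\ge f_i^2/(7d_i)$. Using $\bar f$ in the formula for $\kappa_\sigma(\mathbf L_G)$ proves the claim. □

## Appendix E: Proof of Theorem 4

We build a trap from many parallel paths with a slight drift, and attach trees that shorten the diameter without letting the walk escape.

**The graph.** Let $s$ be the smallest positive integer with $5(s+1)\le\varepsilon2^s$, and let $k=2^s$. Minimality gives $k<10s/\varepsilon\le10s2^r$, so $s\le Cr$.

Take $k$ paths, called lanes, with vertices $(x,y)$ for $0\le x<rk$ and $1\le y\le k$, and edges joining $(x,y)$ to $(x+1,y)$. For each $0\le t<r$, add a complete binary tree $T_t$ of depth $2s$ whose leaves are the vertices with $tk\le x<(t+1)k$, in lexicographic order. Join the roots of consecutive trees. Call all edges outside the lanes *shortcuts*.

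The graph $G$ consists of two copies of this construction, with a bridge between the two copies of $o=(0,1)$. It satisfies

$$d\le4,\qquad\rho\le2(4s+r)+1\le Cr,\qquad n\le4rk^2\le Cr^3/\varepsilon^2.$$

**The weights.** We define $h$ and $\phi$ identically on both copies, with $\phi=0$ on the bridge. Let $\alpha=3/2$. Set $h(x,y)=\alpha^{x/k}$, and extend $h$ harmonically to the non-leaf vertices of the trees.

Consider the function equal to $\alpha^{t+1}(1+2^{-j})$ at depth $j$ in $T_t$. It dominates $h$ on the leaves and is harmonic at internal vertices other than roots. It is superharmonic at the root of $T_t$: the drops to the two children sum to $\alpha^{t+1}$, the rise to the next root (if any) is $\alpha^{t+1}$, and the previous root (if any) has a smaller value. By the maximum principle,

$$1\le h\le3\alpha^t\quad\text{on }T_t. \tag{12}$$

On shortcuts put $\phi_{ij}=h_i-h_j$. This flow is conserved at every non-leaf vertex. For fixed $x$, the vertices $(x,y)$ are the leaves of one subtree and share the same value of $h$. By symmetry they receive equal amounts of flow, say $I_x/k$ each, and $\sum_xI_x=0$. Sending $(I_0+\dots+I_x)/k$ from $(x,y)$ to $(x+1,y)$ therefore makes $\phi$ a circulation.

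To bound this lane flow, let $t=\lfloor x/k\rfloor$. Let $X$ be the union of the maximal subtrees whose leaves all have first coordinate at most $x$. Then $I_0+\dots+I_x$ is the net flow into $X$ along shortcuts. At most $s+1$ shortcuts leave $X$: at most one between roots, and at most $s$ inside $T_t$, one for each nonzero binary digit of $x-tk+1$ when this is less than $k$. By (12), each carries at most $3\alpha^{t+1}\le\frac92h(x,y)$. Since $\alpha^{1/k}-1\le1/(2k)$, every lane edge satisfies

$$|h_i-h_j-\phi_{ij}|\le\frac{5(s+1)}{k}\min(h_i,h_j)\le\varepsilon\min(h_i,h_j).$$

On shortcuts and on the bridge the left side is zero. We take the $\varepsilon$-asymmetric version given by Lemma 2.

**The kernel.** Let $S$ be the vertex set of one copy, and start the walk $P^{(0)}$ at $v=(rk-1,1)\in S$. By the excursion formula for the stationary distribution, the expected number of crossings of the bridge out of $S$ before the first return to $v$ is

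$$\frac{h_o}{h_vd'_v}\le\frac1{2\alpha^{r-1}}\le\alpha^{-r}.$$

Excursions from $v$ are independent and each takes at least one step. So the walk stays in $S$ for $j$ steps with probability at least $(1-\alpha^{-r})^j$, and the restriction of $P^{(0)}$ to $S$ has spectral radius at least $1-\alpha^{-r}$. Since $P^{(\eta)}\ge(1-\eta)P^{(0)}$ entrywise, the restriction of $P^{(\eta)}$ to $S$ has spectral radius $\nu\ge1-\eta-\alpha^{-r}$.

Let $\pi$ be the stationary distribution of $P^{(\eta)}$. The nonnegative matrix $\big(\sqrt{\pi_i/\pi_j}\,P^{(\eta)}_{ij}\big)_{i,j\in S}$ is similar to this restriction, so it has a real unit eigenvector $f$ with eigenvalue $\nu$. Extending $f$ by zero, we get

$$\mathcal S_\eta(f)=1-\nu\le\eta+\alpha^{-r}.$$

The other copy gives a second such vector with disjoint support. On their span, the Rayleigh quotient of the positive semi-definite matrix $\mathbf L_\eta$ is at most $2(\eta+\alpha^{-r})$. Thus $0<\mu_2(\mathbf L_\eta)\le2(\eta+\alpha^{-r})$, and

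$$\max_i(\mathbf L^+_\eta)_{ii}\ge\frac{\operatorname{tr}\mathbf L_\eta^+}{n}\ge\frac1{2n(\eta+\alpha^{-r})}\ge\frac{c\,\varepsilon^2}{r^3\big(\eta+(2/3)^r\big)}.\qquad\square$$
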